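# SHORT CONVERGENCE PROOFS FOR TWO-METRIC GRADIENT PROJECTION WITH INEXACT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Wright's theorem that all accumulation points of his inexact gradient projection algorithm are critical. The setting is a twice continuously differentiable objective on a polyhedron, with uniformly bounded and uniformly positive definite scaling matrices. The descent property comes from comparing the computed projection with points on one feasible segment, and no constraint qualification is needed. We also give a short proof of his local result. Suppose that an accumulation point is a nondegenerate minimizer with positive definite reduced Hessian, and that the Hessian is Lipschitz continuous near it. Then reduced Newton steps, with the projected-gradient activity tolerance and an Armijo parameter below 1/2, converge R-quadratically. The original centrality assumption and the extra conditions on the duality gaps are not needed.

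**Key words.** two-metric gradient projection, inexact projection, linearly constrained optimization

**AMS(MOS) subject classifications.** 65K10, 90C30

## 1. Introduction

Consider the problem

$$\min_x f(x)\qquad\text{s.t.}\qquad x\in X=\{x\in R^n \mid a_i^Tx\le b_i,\ i=1,\dots,m\}. \tag{1}$$

Given $x^0\in X$, we assume that the level set $\mathcal L=\{x\in X\mid f(x)\le f(x^0)\}$ is closed and that $f$ is twice continuously differentiable on an open set containing it.

Two lines of work on gradient projection are relevant here. The two-metric methods of Bertsekas [2], Gafni and Bertsekas [7], and Dunn [6] scale the part of the gradient that is tangent to the almost active constraints, and then project exactly. Wu and Xie [11] give a recent analysis for bound constraints. Inexact methods allow the projection to be stopped early; see Birgin, Martínez, and Raydan [3], Zhang et al. [12], and Aguiar, Ferreira, and Prudente [1]. In these methods the gradient is either unscaled or scaled in the metric of the projection.

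Wright [10] combines a two-metric step with an inexact projection. His main result [10, Theorem 4.5] is that every accumulation point is critical, and we know of no other proof of it. His argument imports a descent inequality for exact projections from [7] and transfers it to the computed point by perturbation estimates, in two cases. It then treats vanishing and nonvanishing steplengths separately, using a monotonicity property of the projection arc.

Our proof works directly with the computed point. One choice of comparison point gives the descent inequality together with its error term (Lemma 4.1). The steplengths are therefore bounded below near any noncritical point, and a single passage to the limit proves the theorem (Theorem 4.3). The argument uses neither the exact projection arc nor any result of [7] or [10]. It also dispenses with the assumptions in [10] that $X$ has an interior and that the active constraint normals are linearly independent.

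We treat Wright's local results [10, Theorems 5.6 and 5.7] as well. Under nondegeneracy, second-order sufficiency, and the algorithmic choices listed in section 5, one estimate shows that unit steps are accepted and gives the rate (Theorem 5.4). His estimates on the interior-point iterates are not required.

Two hypotheses that [10] uses without stating are made explicit here: the scaling matrices are bounded in norm, and, for the quadratic rate only, the Hessian is locally Lipschitz continuous. The examples ending sections 4 and 5 show that neither can be omitted.

A point $x^*\in X$ is *critical* if

$$-\nabla f(x^*)\in N(x^*;X)=\{y\mid y^T(u-x^*)\le0\ \text{ for all }u\in X\}. \tag{2}$$

For any $\alpha>0$, this is equivalent to $x^*$ being the point of $X$ nearest to $x^*-\alpha\nabla f(x^*)$.

Section 2 states the algorithm, and section 3 records what we need about the projection. Sections 4 and 5 contain the global and local analyses. We use the following notation.

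- $\|\cdot\|$ is the Euclidean norm. $P_Y$ is the projection onto a closed convex set $Y$, and $P=P_X$.
- A nonnegative sequence $\xi_k\to0$ converges Q-quadratically if $\xi_{k+1}=O(\xi_k^2)$. The convergence $x^k\to x^*$ is R-quadratic if $\|x^k-x^*\|\le\xi_k$ for such a sequence.
- The index $k$ is dropped when only one iteration is under discussion.

## 2. The Algorithm

The following is the algorithm of [10, section 2]. Fix $\beta,\sigma\in(0,1)$, $\tau>2$, and $\eta,C_1>0$ with $\eta C_1<1$.

At the iterate $x=x^k\in X$, a tolerance $\epsilon_k\ge0$ determines

$$\mathcal I^k=\{i\mid a_i^Tx\ge b_i-\epsilon_k\|a_i\|\},\qquad T^k=\{v\mid a_i^Tv=0\ \text{ for all } i\in\mathcal I^k\}. \tag{3}$$

Set

$$d=P_{T^k}(-\nabla f(x)),\qquad d^+=-\nabla f(x)-d,\qquad \tilde d=D^kd. \tag{4}$$

Here $D^k$ maps $T^k$ into itself, and there are constants $\lambda_1,\lambda_2>0$, independent of $k$, such that

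$$d^T\tilde d\ge\lambda_1\|d\|^2,\qquad\|\tilde d\|\le\lambda_2\|d\|. \tag{5}$$

This holds when $D^k$ is symmetric and its eigenvalues on $T^k$ lie in $[\lambda_1,\lambda_2]$. Note that $d,\tilde d\in T^k$ and $d^+\perp T^k$.

For a trial steplength $\alpha\in(0,1]$, the point $t=x+\alpha(\tilde d+d^+)$ is projected approximately onto $X$. The projection routine returns $z\in X$ and a duality gap $\delta^2/2$, with $\delta\ge 0$, for the problem of minimizing $\frac12\|u-t\|^2$ over $u\in X$. Thus

$$\|z-t\|^2\le\|u-t\|^2+\delta^2\qquad\text{for all }u\in X. \tag{6}$$

Define $s$ by

$$z=x+\alpha(\tilde d+s). \tag{7}$$

The routine is stopped when

$$\delta\le\eta\,\alpha^{\tau/2}\max(\|s\|,\|d\|)^2\qquad\text{and}\qquad\delta\le C_1\alpha^{\tau/2}, \tag{8}$$

and the trial is accepted if

$$f(x)-f(z)\ge\sigma\alpha\,(d^T\tilde d+\|s\|^2). \tag{9}$$

Conditions (8) and (9) are (9)–(11) of [10], written in terms of $s$. An iteration consists of two steps.

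**Step 1:** Choose $\epsilon_k$ and $D^k$, and compute (3) and (4).

**Step 2:** For $\alpha=1,\beta,\beta^2,\dots$, find $z$ and $\delta$ satisfying (6) and (8). At the first $\alpha$ for which (9) holds, set $\alpha_k=\alpha$ and $x^{k+1}=z$.

As in [10, (38)], the tolerance has the form

$$\epsilon_k=\min(\epsilon,\hat c_k\,\hat\epsilon(x^k)),\qquad \hat c_k\in[1,\hat B], \tag{10}$$

where $\epsilon>0$ and $\hat B$ are constants, and $\hat\epsilon\ge0$ is a continuous function that vanishes only at critical points.

## 3. Projection onto X

The interior-point method of [10] is one way to compute $z$ and $\delta$, but our analysis uses only (6) and (8). We draw one consequence from each.

Put $\mu=(\|d\|^2+\|s\|^2)^{1/2}$ and $\kappa=(\eta C_1)^{1/2}<1$. Multiplying the two inequalities in (8) and taking square roots gives

$$\delta\le\kappa\,\alpha^{\tau/2}\mu. \tag{11}$$

Condition (6) gives an approximate variational inequality. Relations of this kind between notions of inexact projection are standard; see [8, 9].

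**LEMMA 3.1.** *If $z\in X$ satisfies (6), then for all $u\in X$ and $\theta\in(0,1]$,*

$$(t-z)^T(u-z)\le\frac\theta2\|u-z\|^2+\frac{\delta^2}{2\theta}. \tag{12}$$

*Proof.* Apply (6) to the point $z+\theta(u-z)\in X$, expand the square, and divide by $2\theta$. ∎

## 4. Global Convergence

The first lemma is the heart of the proof. For exact projections and small $\alpha$, and without the error term, its inequality is that of Gafni and Bertsekas [7, Proposition 1(b)]. Their argument also exploits the fact that a move along $d$ leaves the almost active constraints undisturbed. Here we use that fact through the single comparison point $x+\alpha(\tilde d+d)$, which is $t$ with $d^+$ replaced by $d$.

**LEMMA 4.1.** *If $u=x+\alpha(\tilde d+d)$ belongs to $X$, then*

$$-\frac1\alpha\nabla f(x)^T(z-x)\ \ge\ d^T\tilde d+\|s\|^2-\frac32\,\alpha^{\tau/2-1}\mu^2. \tag{13}$$

*Proof.* We have $t-z=\alpha(d^+-s)$ and $u-z=\alpha(d-s)$. Since $d^+\perp d$ and $d+d^+=-\nabla f(x)$,

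$$(t-z)^T(u-z)=\alpha^2\left(\|s\|^2+\nabla f(x)^Ts\right).$$

Take $\theta=\alpha^{\tau/2-1}\le1$ in (12). We have $\|u-z\|^2\le2\alpha^2\mu^2$, and $\delta\le\alpha\theta\mu$ by (11). Hence

$$\|s\|^2+\nabla f(x)^Ts\le\tfrac32\theta\mu^2.$$

Now (13) follows from (7) and $\nabla f(x)^T\tilde d=-d^T\tilde d$. ∎

The next lemma shows that short steps are always accepted near a noncritical point. In particular, Step 2 makes only finitely many trials at a noncritical iterate. Put $\lambda=\min(1,\lambda_1)$, so that $d^T\tilde d+\|s\|^2\ge\lambda\mu^2$.

**LEMMA 4.2.** *Suppose that (10) holds and that $x^*\in\mathcal L$ is not critical. There are $r>0$ and $\bar\alpha\in(0,1]$ such that, whenever $\|x^k-x^*\|\le r$, every trial with $\alpha\le\bar\alpha$ satisfies (9).*

*Proof.* Choose $r$ so that, on the ball of radius $2r$ about $x^*$, the gradient is bounded by some $B$ and has a Lipschitz constant $L$. By (10), we may also arrange that $\epsilon_k\ge\bar\epsilon$ for some fixed $\bar\epsilon>0$ whenever $\|x^k-x^*\|\le r$. For such an iterate $x=x^k$, both $\|\tilde d+d\|$ and $\|\tilde d+d^+\|$ are at most $G=(1+\lambda_2)B$.

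If $\alpha G\le\bar\epsilon$, then $u=x+\alpha(\tilde d+d)$ is feasible. Indeed, $a_i^Tu=a_i^Tx$ for $i\in\mathcal I^k$, and each remaining constraint has slack greater than $\bar\epsilon\|a_i\|$ at $x$.

Comparing $z$ with $x$ in (6) gives $\|z-t\|\le\|x-t\|+\delta$. By (8), therefore, $\|z-x\|\le(2G+C_1)\alpha$, and $z$ lies in the ball if $(2G+C_1)\alpha\le r$.

When $\alpha$ meets these two restrictions, we can combine (13) with

$$f(z)\le f(x)+\nabla f(x)^T(z-x)+\tfrac L2\|z-x\|^2,\qquad \|z-x\|^2\le\alpha^2(1+\lambda_2^2)\mu^2,$$

to obtain

$$\frac{f(x)-f(z)}\alpha\ \ge\ d^T\tilde d+\|s\|^2-\left[\tfrac32\alpha^{\tau/2-1}+\tfrac L2(1+\lambda_2^2)\alpha\right]\mu^2.$$

So (9) holds once the bracket is at most $(1-\sigma)\lambda$. Since $\tau>2$, all three restrictions are met for $\alpha$ below a positive threshold independent of $k$. ∎

We can now prove the main theorem. The concluding limit argument is the usual one for steplengths bounded away from zero; compare [1, Theorem 6].

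**THEOREM 4.3.** *Let $\{x^k\}$ be generated by the algorithm of section 2, with scaling satisfying (5) and tolerances satisfying (10). Then every accumulation point of $\{x^k\}$ is critical.*

*Proof.* Suppose that $x^k\to x^*$ along a subsequence $\mathcal K$ and that $x^*$ is not critical. By (9), $\{f(x^k)\}$ is nonincreasing, so $x^*\in\mathcal L$ and the whole sequence $\{f(x^k)\}$ converges to $f(x^*)$. By Lemma 4.2, $\alpha_k\ge\beta\bar\alpha$ for large $k\in\mathcal K$. We may thus assume that $\alpha_k\to\alpha^*>0$ along $\mathcal K$.

For the accepted trial at iteration $k$, (9) gives

$$\sigma\lambda\alpha_k\mu^2\le f(x^k)-f(x^{k+1})\to0.$$

Hence $\mu\to0$ along $\mathcal K$. By (5) and (11), the quantities $d$, $\tilde d$, $s$, and $\delta$ all tend to zero along $\mathcal K$. It follows that $z\to x^*$ and $t\to x^*-\alpha^*\nabla f(x^*)$. In the limit, (6) says that $x^*$ is the point of $X$ nearest to $x^*-\alpha^*\nabla f(x^*)$. So $x^*$ is critical, a contradiction. ∎

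This proves [10, Theorem 4.5], without its Assumptions (A) and (B).

We add a comment on the norm bound in (5). Condition (7) of [10] bounds only the quadratic form of $D^k$, but the proof there uses a norm bound at (36). The two are equivalent for symmetric matrices, and for general matrices the norm bound is needed. Take $f(x)=\frac12\|x\|^2$ on $X=R^2$, with exact projections and $D^k=I+(k+1)J$, where $J$ is rotation by a right angle. Then $v^TD^kv=\|v\|^2$ for all $v$, but for $x^k\neq0$ the test (9) forces

$$\alpha_k\le \frac{2(1-\sigma)}{1+(k+1)^2}<1.$$

Since $\|x^{k+1}\|\ge(1-\alpha_k)\|x^k\|$ and $\sum\alpha_k<\infty$, the iterates from any $x^0\ne0$ are bounded and stay away from the only critical point.

## 5. Local Convergence

Let $x^*$ be an accumulation point of $\{x^k\}$, and define

$$\mathcal A=\{i\mid a_i^Tx^*=b_i\},\qquad T=\{v\mid a_i^Tv=0\text{ for all }i\in\mathcal A\},\qquad H=\nabla^2f(x^*).$$

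Let the columns of $Z$ be an orthonormal basis of $T$. We use three assumptions, all of which are made in [10, section 5].

**(A)** $-\nabla f(x^*)$ lies in the relative interior of $N(x^*;X)$, and $H$ is positive definite on $T$.

**(B)** The tolerances satisfy (10) with $\hat\epsilon(x)=\|x-P(x-\nabla f(x))\|$.

**(C)** For all large $k$ such that $x^k$ is sufficiently near $x^*$ and $\mathcal I^k=\mathcal A$,

$$\tilde d=R(x^k)\,d,\qquad\text{where}\quad R(x)=Z(Z^T\nabla^2f(x)Z)^{-1}Z^T.$$

For any $u\in R^n$, write $u-x^*=v(u)+w(u)$ with $v(u)\in T$ and $w(u)\in T^\perp$. Put $t^*=x^*-\nabla f(x^*)$. The first lemma is a quantitative form of the face identification property studied by Dunn [5] and by Burke and Moré [4].

**LEMMA 5.1.** *Under (A), there is $\rho>0$ with the following property. If $\|t-t^*\|\le\rho$, then $p=x^*+v(t)$ equals $P(t)$, and for all $u\in X$,*

$$-w(t)^Tw(u)\ge\rho\|w(u)\|, \tag{14}$$

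$$\|u-t\|^2-\|p-t\|^2\ge\|u-p\|^2+2\rho\|w(u)\|. \tag{15}$$

*Proof.* The cone $N(x^*;X)$ is generated by $\{a_i\}_{i\in\mathcal A}$, so its affine hull is $T^\perp$. In particular, $v(t^*)=0$ and $w(t^*)=-\nabla f(x^*)$. Choose $\rho$ so that the cone contains every vector of $T^\perp$ within $2\rho$ of $w(t^*)$, and so that $x^*+v\in X$ whenever $v\in T$ and $\|v\|\le\rho$. Then $p\in X$.

If $w(u)\ne0$, the vector $w(t)+\rho\,w(u)/\|w(u)\|$ lies in the cone. Its inner product with $u-x^*$ is therefore nonpositive, which is (14). If $w(u)=0$, (14) is trivial.

Since $t-p=w(t)$, the left side of (15) equals $\|u-p\|^2-2w(t)^Tw(u)$. This proves (15), which in turn shows that $p=P(t)$. ∎

Identification of the active set follows, much as in [2, 7].

**LEMMA 5.2.** *Under (A) and (B), $\mathcal I^k=\mathcal A$ whenever $x^k$ is sufficiently near $x^*$.*

*Proof.* For $x=x^k$ near $x^*$, Lemma 5.1 applies to $t=x-\nabla f(x)$. Thus $p=P(t)\in x^*+T$, and $\hat\epsilon(x)=\|x-p\|\to0$ as $x\to x^*$. Near $x^*$ we therefore have $\|x-p\|\le\epsilon_k\le\hat B\|x-p\|$. For $i\in\mathcal A$,

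$$b_i-a_i^Tx=a_i^T(p-x)\le\epsilon_k\|a_i\|.$$

For $i\notin\mathcal A$, the slack $b_i-a_i^Tx$ stays bounded away from zero while $\epsilon_k\to0$. ∎

We measure the error by the model

$$\Phi(u)=\nabla f(x^*)^Tw(u)+\tfrac12v(u)^THv(u).$$

By (A) and by (14) with $t=t^*$, both terms are nonnegative on $X$, and there are constants $C_2,C_3>0$ such that

$$C_2\left(\|w(u)\|+\|v(u)\|^2\right)\le\Phi(u)\le C_3\left(\|w(u)\|+\|v(u)\|^2\right),\qquad u\in X. \tag{16}$$

So, as $u\to x^*$ in $X$, we have $w(u)=O(\Phi(u))$ and $\|u-x^*\|^2=O(\Phi(u))$. Taylor's theorem then gives

$$f(u)-f(x^*)=\Phi(u)+o(\Phi(u)). \tag{17}$$

In the next lemma, $x=x^k$ with $k$ large, and $\Phi$, $v$, $w$ without arguments are evaluated at $x$. The symbols $O$ and $o$ refer to $x\to x^*$. They are uniform in $k$ and in the output of the projection routine.

**LEMMA 5.3.** *Under (A)–(C), the trial $\alpha=1$ satisfies*

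$$d^T\tilde d+\|s\|^2\le2\Phi+o(\Phi)\qquad\text{and}\qquad\Phi(z)=o(\Phi).$$

*If $\nabla^2f$ is Lipschitz continuous near $x^*$, then $\Phi(z)=O(\Phi^2)$.*

*Proof.* By Lemma 5.2, $T^k=T$. We have $P_T\nabla f(x^*)=0$, $w=O(\Phi)$, and $R(x^*)P_THv=v$. Expanding $\nabla f$ about $x^*$ and using the continuity of $R$, we find

$$d=-P_THv+o(\Phi^{1/2}),\qquad\tilde d=-v+o(\Phi^{1/2}). \tag{18}$$

If the Hessian is Lipschitz continuous, the remainder in the expansion of $\nabla f$ is $O(\Phi)$ and $R(x)-R(x^*)=O(\Phi^{1/2})$. Both remainders in (18) are then $O(\Phi)$.

The point $t=x+\tilde d+d^+$ tends to $t^*$, so Lemma 5.1 applies with

$$p=x^*+v+\tilde d=x+\tilde d-w.$$

Combining (6) at $u=p$ with (15) at $u=z$ gives

$$\|z-p\|^2+2\rho\|w(z)\|\le\delta^2. \tag{19}$$

Since $s=z-p-w$, it follows that $\|s\|\le\delta+\|w\|$. By (11), $\mu\le\|d\|+\|w\|+\kappa\mu$, and since $\kappa<1$ we get $\mu=O(\Phi^{1/2})$. The first inequality of (8) now yields $\delta\le\eta\mu^2=O(\Phi)$, and hence $s=O(\Phi)$. With (18), this gives

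$$d^T\tilde d+\|s\|^2=v^THv+o(\Phi)\le2\Phi+o(\Phi).$$

Finally, (19) shows that $\|w(z)\|\le\delta^2/(2\rho)$ and $\|v(z)\|\le\|v+\tilde d\|+\delta$. By (16),

$$\Phi(z)=O(\|v+\tilde d\|^2+\Phi^2).$$

Both claims about $\Phi(z)$ follow from the corresponding forms of (18). ∎

**THEOREM 5.4.** *Suppose that (A)–(C) hold at an accumulation point $x^*$ of the iterates, and that $\sigma<1/2$. Then $x^k\to x^*$, and $\mathcal I^k=\mathcal A$ and $\alpha_k=1$ for all large $k$. If, in addition, $\nabla^2f$ is Lipschitz continuous near $x^*$, then $f(x^k)-f(x^*)\to0$ Q-quadratically and $x^k\to x^*$ R-quadratically.*

*Proof.* Consider the trial $\alpha=1$. By (17) and Lemma 5.3, the left side of (9) is $\Phi+o(\Phi)$, and the right side is at most $2\sigma\Phi+o(\Phi)$. Since $2\sigma<1$, there is $\phi>0$ such that, for all large $k$,

$$\Phi(x^k)\le\phi\quad\Longrightarrow\quad\mathcal I^k=\mathcal A,\quad\alpha_k=1,\quad\Phi(x^{k+1})\le\tfrac12\Phi(x^k).$$

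The premise holds for arbitrarily large $k$, because $x^*$ is an accumulation point. By induction it holds for all large $k$. Thus $\Phi(x^k)\to0$, and $x^k\to x^*$ by (16).

In the Lipschitz case, Lemma 5.3 gives $\Phi(x^{k+1})=O(\Phi(x^k)^2)$. The claim about function values follows from (17). The claim about the iterates follows because $\|x^k-x^*\|=O(\Phi(x^k)^{1/2})$ and $\Phi(x^k)^{1/2}$ also converges Q-quadratically. ∎

The first part of Theorem 5.4 contains [10, Theorem 5.6]. The second part gives [10, Theorem 5.7] under the Lipschitz condition, which is used there in the expansion (63). The centrality assumption of [10] and its conditions (59) and (61) on successive duality gaps are not needed, because the stopping rule (8) already forces $\delta=O(\Phi)$.

The quadratic rate can fail without the Lipschitz condition. Take $f(x)=\frac12x^2+|x|^{5/2}$ on $X=R$, with exact projections and small $x^0>0$. The algorithm is then Newton's method, and $x^{k+1}\sim\frac54(x^k)^{3/2}$, so the convergence is not R-quadratic.

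## REFERENCES

[1] A. A. Aguiar, O. P. Ferreira, and L. F. Prudente, *Inexact gradient projection method with relative error tolerance*, arXiv:2101.11146, 2021.

[2] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM Journal on Control and Optimization, 20 (1982), pp. 221–246.

[3] E. G. Birgin, J. M. Martínez, and M. Raydan, *Inexact spectral projected gradient methods on convex sets*, IMA Journal of Numerical Analysis, 23 (2003), pp. 539–559.

[4] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM Journal on Numerical Analysis, 25 (1988), pp. 1197–1211.

[5] J. C. Dunn, *On the convergence of projected gradient processes to singular critical points*, Journal of Optimization Theory and Applications, 55 (1987), pp. 203–216.

[6] J. C. Dunn, *A projected Newton method for minimization problems with nonlinear inequality constraints*, Numerische Mathematik, 53 (1988), pp. 377–409.

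[7] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM Journal on Control and Optimization, 22 (1984), pp. 936–964.

[8] J. Rasch and A. Chambolle, *Inexact first-order primal-dual algorithms*, arXiv:1803.10576, 2018.

[9] S. Salzo and S. Villa, *Inexact and accelerated proximal point algorithms*, Journal of Convex Analysis, 19 (2012), pp. 1167–1192.

[10] S. J. Wright, *An interior point algorithm for linearly constrained optimization*, SIAM Journal on Optimization, 1992. Theorem and equation numbers refer to the preprint version.

[11] H. Wu and Y. Xie, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

[12] F. Zhang, H. Wang, J. Wang, and K. Yang, *Inexact primal-dual gradient projection methods for nonlinear optimization on convex set*, arXiv:1911.07758, 2019.
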